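# The Least Leakage of Universal Finite-State Encryption of Individual Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study information lossless finite-state encrypters whose output at every step is seen by the eavesdropper. Merhav showed that the Lempel–Ziv complexity is the key rate needed for a vanishing rate of maximal leakage. We determine how fast this rate can vanish as the number of states, $s$, grows. For an alphabet of size $\alpha$, encrypters that attain the Lempel–Ziv key rate universally must leak $(2-o(1))\log\alpha/\log s$ bits per symbol, and this is achievable. The lower bound holds even for encrypters tailored to one suitably constructed sequence.

If an excess key rate of $\epsilon\log\alpha$ is allowed, $0<\epsilon<1$, the order remains $1/\log s$. When the state may depend on past key bits, with key consumption measured in the worst case, we find the constant exactly for $\epsilon\ge0.296$, and within 13% otherwise. When it may not, as in Merhav's model, the constant is larger by a factor asymptotic to $\ln\frac1{1-\epsilon}$ as $\epsilon\to1$.

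## 1 Introduction

The individual-sequence approach of Ziv and Lempel [2] drops all statistical assumptions on the data and limits the memory of the machine that processes it. Ziv [3] brought this approach to encryption, and Merhav developed it in [4], [5]. Under different secrecy criteria, these works identify the Lempel–Ziv (LZ) complexity as the necessary key rate, attained by LZ compression and a one-time pad.

In [1], Merhav reached the same conclusion under the maximal leakage of Issa, Wagner and Kamath [6]. His converse bounds the leakage rate from below by the amount by which the key rate falls short of the LZ complexity. It therefore gives no information once the key rate reaches that complexity. At that key rate, his direct theorem leaks only $\log n+O(1)$ bits on $n$ symbols, but it uses exponentially many states. Restarting the scheme on blocks, as proposed in [1], gives an $s$-state machine with leakage rate $O(\log\log s/\log s)$.

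In this paper, we find how far this can be improved: the optimal rate is $(2+o(1))\log\alpha/\log s$. We also quantify how much of this leakage can be removed by spending more key. Here the answer depends on a feature of the model that was considered harmless. Remark 1 of [1] excludes memory of past key bits on the grounds that it brings no benefit. We show that such memory, if it may govern the key consumption, reduces the leakage by an unbounded factor.

The leakage arises because a machine with little memory must emit its ciphertext at roughly the pace at which information arrives. Buffering and dummy packets are well-known remedies for timing leakage; see [6], [7]. The closest quantitative results that we know of concern smart meters. Arrieta, Esnaola and Effros [8], [9], building on Ahlswede and Kaspi [10], showed that a battery operated with look-ahead has a worst-case mutual information rate of about the peak load divided by the capacity. Our problem differs in that the machine is causal, it may waste key, and it has no prescribed structure. The main step of our converse is to attach a virtual queue to an arbitrary encrypter, with service defined by the self-information of the ciphertext.

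The rest of the paper is organized as follows. Section 2 contains notation, background and the problem formulation. Section 3 states and discusses the results. Sections 4–6 and the appendix contain the proofs.

## 2 Notation Conventions, Background, and Problem Formulation

### 2.1 Notation Conventions

We write $x^n=(x_1,\dots,x_n)$ and $[t]_+=\max\{t,0\}$. Infinite sequences are in boldface. Logarithms are to base 2, except for $\ln$, and $h$ is the binary entropy function. The plaintext alphabet $\mathcal X$ has size $\alpha\ge2$ and contains a letter $0$. Throughout, $A=\log\alpha$.

### 2.2 Background

#### 2.2.1 Maximal Leakage

For a channel $P(y^n|x^n)$, let $M(y^n)=\max_{x^n}P(y^n|x^n)$. The maximal leakage [6], [1] is
$$\mathcal L_n=\log\sum_{y^n}M(y^n).$$
If $Y^n$ has any law $Q$, then Jensen's inequality gives
$$\mathbb E\log\frac{M(Y^n)}{Q(Y^n)}\le\mathcal L_n.\tag{1}$$
In particular, $I(X^n;Y^n)\le\mathcal L_n$ for every input law.

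#### 2.2.2 Finite-State Compressibility

Let $\rho_q(x^n)$ be the least number of bits per symbol produced on $x^n$ by an information lossless encoder with at most $q$ states [2]. The compressibility of $\mathbf x$ is $\rho(\mathbf x)=\lim_q\limsup_n\rho_q(x^n)$. Let $LZ(x^n)$ be the LZ78 code length, and let $\rho_{\rm LZ}(x^n)$ be the normalized LZ complexity of [1]. By Theorems 1 and 2 of [2], for every $q$ there are numbers $\delta_q(n)\to0$ such that
$$\max\{\rho_{\rm LZ}(x^n),\,LZ(x^n)/n\}\le\rho_q(x^n)+\delta_q(n)\quad\text{for all }x^n.\tag{2}$$

For $n=Nm$, let $d_m(x^n)$ be the fraction of the $N$ consecutive $m$-blocks of $x^n$ that differ from $0^m$. Sending one flag per block, followed by the block itself if it is nonzero, shows that for a suitable $q=q(m)$,
$$\rho_q(x^n)\le A\,d_m(x^n)+2/m.\tag{3}$$

### 2.3 Problem Formulation

An encrypter $E$ has a finite set of states, a fixed initial state, and a key stream of independent fair bits. In state $z_i$ and on input $x_i$, it reads the next $\Delta(z_i,x_i)$ key bits, denoted $k_i$. It then emits a possibly empty binary string $y_i=f(z_i,x_i,k_i)$. We distinguish two models:

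- In a *standard* encrypter, $z_{i+1}=g(z_i,x_i)$. This is the model of [1].
- In a *key-driven* encrypter, $z_{i+1}=g(z_i,x_i,k_i)$. This includes the standard model.

As in the formulation of [1], the ciphertext is the $n$-tuple $y^n$. We denote its leakage by $\mathcal L_n(E)$ and put $\lambda(E)=\limsup_n\mathcal L_n(E)/n$. The key rate $\sigma_E(x^n)$ is the number of key bits read on $x^n$, divided by $n$ and maximized over key streams. The maximization is vacuous for standard encrypters. Also, $\sigma_E(\mathbf x)=\limsup_n\sigma_E(x^n)$.

All encrypters are assumed *information lossless* (IL): from every state, and for all large $n$, the plaintext is determined by $y^n$, the final state and the consumed key. As in the converse proof of [1], the consumed key is the concatenation $k_1\cdots k_n$. The property then holds for every $n$, because a collision persists when common input and key bits are appended.

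We use two elementary facts, versions of which underlie the converse in [1].

**(F1)** If $P(y^n|x^n)>0$, then $P(y^n|x^n)\ge2^{-n\sigma_E(x^n)}$.

**(F2)** Fix a starting state, a key stream and an input length. If $E$ has at most $s$ states, then among the plaintexts that consume at most $k$ key bits, at most $s(k+1)$ have any given ciphertext. Indeed, the final state and the number of bits consumed identify the plaintext.

A sequence $\{E_s\}$, where $E_s$ has at most $s$ states, is *$\epsilon$-universal* if, for every $q$,
$$\limsup_{s\to\infty}\ \limsup_{n\to\infty}\ \max_{x^n}\,[\sigma_{E_s}(x^n)-\rho_q(x^n)]\le\epsilon A.$$
For example, the blockwise LZ scheme of [1] is $0$-universal. Define
$$C(\epsilon)=\inf\ \limsup_{s\to\infty}\frac{\lambda(E_s)\log s}{A},$$
where the infimum is over $\epsilon$-universal sequences of standard encrypters. Define $C^*(\epsilon)$ in the same way for key-driven encrypters, so that $C^*\le C$. Our goal is to evaluate these functions for $0\le\epsilon<1$.

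## 3 Main Results

For $0<\theta\le1$, let
$$\Lambda(\theta)=\begin{cases}\log[4(1-\theta)],&\theta\le\frac12,\\ \log(1/\theta),&\theta\ge\frac12,\end{cases}\qquad\quad \Lambda^+(\theta)=\min\Big\{\log\frac4{1+\theta},\ \log\frac1\theta\Big\}.$$
For $n$ divisible by $m$, let
$$r_m(E,n)=\max_{x^n}\,[\sigma_E(x^n)/A-d_m(x^n)].$$
This quantity is nonnegative, as $x^n=0^n$ shows. The main converse is the following.

**Theorem 1.** *Fix $\alpha$, $m$ and $\theta\in(0,1)$. There are a constant $c_0$ and positive numbers $\delta(s)\to0$ such that, for all large $s$, every key-driven IL encrypter with at most $s$ states, and every $n$ divisible by $m$,*
$$\frac{\mathcal L_n(E)}n\ge\frac A{\log s}\left[\Lambda(\theta)\Big(1-\frac{r_m(E,n)}\theta\Big)-\delta(s)\right]-\frac{c_0}n.\tag{4}$$
*Consequently, every $\epsilon$-universal sequence satisfies*
$$\liminf_{s\to\infty}\frac{\lambda(E_s)\log s}A\ge\sup_{0<\theta<1}\Lambda(\theta)\Big(1-\frac\epsilon\theta\Big).\tag{5}$$

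The achievability scheme for $\epsilon=0$ is easy to describe. Compress short blocks and store the result in a buffer of about $\log s$ bits. Once in about $(\log s)/(2A)$ symbols, inspect the buffer. If it is at least half full, encrypt and send half a buffer during the next period, and otherwise remain silent. Each inspection leaks at most one bit. For $\epsilon>0$, dummy packets allow further savings.

**Theorem 2.** *For $0\le\epsilon<1$,*
$$C^*(\epsilon)\le U^*(\epsilon):=\sup_{0<\theta\le1}\Lambda^+(\theta)\Big(1-\frac\epsilon\theta\Big),\qquad C(\epsilon)\le U(\epsilon):=\max_{1/2\le\theta\le1}\frac{h(\theta)(\theta-\epsilon)}{\theta^2}.$$

Standard encrypters obey a second converse, which key-driven encrypters can violate.

**Theorem 3.** *For $0\le\epsilon<1$, $\ C(\epsilon)\ge\max_{0\le\theta\le1}h(\theta)(\theta-\epsilon)$.*

**Corollary.**

*(a) $C(0)=C^*(0)=2$.*

*(b) For $1/(2+2\ln2)\le\epsilon<1$, where $1/(2+2\ln 2)\approx0.2953$,*
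$$C^*(\epsilon)=\max_{t\ge0}\ t\,(1-\epsilon2^t).$$

*(c) As $\epsilon\to0$, $\ C^*(\epsilon)=2-\sqrt{8\epsilon\log e}+O(\epsilon)$.*

*(d) As $\epsilon\to1$,*
$$C^*(\epsilon)\sim\frac{(1-\epsilon)^2}4\log e,\qquad C(\epsilon)\sim\frac{(1-\epsilon)^2}4\log\frac1{1-\epsilon}.$$

*Proof.* Part (a) follows from $\Lambda(0+)=U(0)=2$.

For (b), put $\theta=2^{-t}$. The displayed maximum is at least $U^*(\epsilon)$. The function $t(1-\epsilon2^t)$ is concave, and its derivative at $t=1$ is nonpositive in the stated range. Its maximizer therefore has $\theta\ge1/2$, and (5) gives the matching bound.

For (c), both $\Lambda$ and $\Lambda^+$ are decreasing and equal $2-\theta\log e+O(\theta^2)$. Both suprema are thus attained at $\theta\sim\sqrt{2\epsilon/\log e}$ and have the stated expansion.

The first part of (d) follows from (b). For the second, Theorems 2 and 3 differ by a factor of at most $\epsilon^{-2}$. Put $t=1-\theta\in[0,1-\epsilon]$ and use $h(t)=t\log(1/t)+O(t)$. ∎

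Finally, the constant 2 cannot be reduced even by knowing the plaintext in advance.

**Theorem 4.** *For every $\rho_0\in(0,A)$, there is a sequence $\mathbf x$ with $\rho(\mathbf x)=\rho_0$ and the following property. If $E_s$ are key-driven IL encrypters with at most $s$ states, and $\limsup_s\sigma_{E_s}(\mathbf x)\le\rho(\mathbf x)$, then*
$$\liminf_{s\to\infty}\lambda(E_s)\log s\ge2\log\alpha.$$

*Discussion.*

1. Theorem 1 also applies when $s$ grows with $n$. Suppose that an encrypter for length $n$ has $\sigma_E(x^n)\le\rho_{\rm LZ}(x^n)+o(1)$ uniformly in $x^n$, and leaks at most $\log n+O(1)$ bits, as in Theorem 2 of [1]. Round $n$ down to a multiple of $m$. By (2) and (3), $r_m\le2/m+o(1)$. Inequality (4) then shows that the encrypter needs $\log s\ge(2-o(1))\,n\log\alpha/\log n$ bits of memory.

2. The advantage of key memory is not confined to the limit in (d). For instance, $C^*(1/2)\approx0.147$, whereas $C(1/2)>0.21$. Intuitively, a standard encrypter saves key at times that are predictable from the plaintext, so a missed opportunity to save betrays a burst of information. A key-driven encrypter can make these times random. Note that our key-driven model goes beyond the extension sketched in Remark 1 of [1], where the plaintext alone still governs the key consumption.

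3. It is essential that the eavesdropper sees the $n$-tuple $y^n$. If she saw only the concatenation $y_1\cdots y_n$, the calculation in [1] would bound the leakage of the blockwise LZ scheme by $O(\log n)$.

4. We do not determine $C(\epsilon)$ exactly for $0<\epsilon<1$, or $C^*(\epsilon)$ for positive $\epsilon$ below the range in (b). Our two bounds on $C^*$ differ by a factor of at most $\sup_{\theta<1}\Lambda^+(\theta)/\Lambda(\theta)=\log3/\log(8/3)<1.13$.

## 4 Proof of Theorem 1

Write $n=Nm$, $c=mA$, $\mathcal L=\mathcal L_n(E)$ and $r=r_m(E,n)$. We may assume $r\le1$, since otherwise the right side of (4) is negative. Set
$$R=\lceil\log^2s\rceil,\qquad\beta=1+\Big\lceil\frac1c\log\big[s(Rc+1)R^2\big]\Big\rceil,$$
so that $\beta\sim(\log s)/c$. We feed the encrypter a random plaintext, chosen adaptively with the help of a virtual queue of capacity $\beta$.

### 4.1 A Queue That No Fixed Schedule Serves Well

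Let $\zeta(t)=\max\{t,1-t\}$, and put
$$\psi=\int_\theta^1\frac{dt}{\zeta(t)}=\Lambda(\theta)\ln2\le\ln4,\qquad\gamma=\frac\psi{\beta+3}.$$
Take $s$ large enough that $\gamma<\theta$. For $b=0,\dots,\beta$, define $F(b)$ by
$$\int_\theta^{F(b)}\frac{dt}{\zeta(t)}=\frac{b\psi}\beta.$$
Let $\phi$ be the probability vector with distribution function $F$. In particular, $\phi(0)=\theta$.

Fix $b\ge1$, and let $\zeta_b\ge1/2$ be the minimum of $\zeta$ on $[F(b-1),F(b)]$. Then $\zeta_b\psi/\beta\le\phi(b)\le\psi/\beta$. The maximum of $\zeta$ on this interval is at most $\zeta_b+\psi/\beta\le(1+3/\beta)\zeta_b$. Hence
$$\gamma\max\{F(b),\,1-F(b-1)\}\le\phi(b).\tag{6}$$

The queue starts at level $b_0=0$. At step $j$, it is given a service flag $\chi_j\in\{0,1\}$ and draws an arrival $v_j\in\{0,1\}$. With $b=b_{j-1}$, the rules are as follows.

- If $\chi_j=0$, then $v_j=1$ with probability $\gamma F(b)/\phi(b)$. The new level is $b+v_j$, except that $\beta+1$ is replaced by $0$. This exception is an *overflow*.
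- If $\chi_j=1$ and $b\ge1$, then $v_j=0$ with probability $\gamma[1-F(b-1)]/\phi(b)$. The new level is $b+v_j-1$.
- If $\chi_j=1$ and $b=0$, then $v_j=0$ and the level stays at $0$. This service is *wasted*.

By (6), these are valid probabilities. Let $G(v^N|\chi^N)$ be the resulting law of the arrivals. Let $W$ and $\Omega$ count the wasted services and the overflows, and put
$$\Xi=(1-\gamma/\theta)^W(\theta/\beta)^\Omega.$$

**Lemma 1.** *For every fixed $\chi^N$,*
$$\sum_{v^N}G(v^N|\chi^N)\,\Xi\le\theta^{-1}(1-\gamma+\gamma/\beta)^N.$$

*Proof.* Apply one step to the vector $\phi$, giving a wasted service the weight $1-\gamma/\theta$ and an overflow the weight $\theta/\beta$.

If $\chi=0$, the new mass at $b\ge1$ is $\phi(b)-\gamma F(b)+\gamma F(b-1)=(1-\gamma)\phi(b)$. The new mass at $0$ is $(1-\gamma+\gamma/\beta)\theta$.

If $\chi=1$, the new mass at $b\ge1$ is $\phi(b)-\gamma[1-F(b-1)]+\gamma[1-F(b)]=(1-\gamma)\phi(b)$. The new mass at $0$ is $\theta-\gamma+\gamma(1-\theta)=(1-\gamma)\theta$.

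In both cases, the result is at most $(1-\gamma+\gamma/\beta)\phi$. The initial distribution is at most $\phi/\theta$, and the claim follows by iteration. ∎

### 4.2 Coupling the Queue to the Encrypter

The $j$-th plaintext block is $0^m$ if $v_j=0$, and is uniform on $\mathcal X^m$ if $v_j=1$. All draws use randomness independent of the key. Let $Q$ denote the law of the ciphertext in this experiment. Let $\iota_j$ be minus the logarithm of the $Q$-probability of the first $j$ observed ciphertext blocks, with $\iota_0=0$. Put $S_j=\sum_{i\le j}\chi_i$ and $V_j=\sum_{i\le j}v_i$, and define
$$\chi_{j+1}=1\quad\Longleftrightarrow\quad\iota_j\ge c(S_j+1).\tag{7}$$
This is a valid recursion, because the law of the first $j$ blocks involves only the first $j$ flags. The flags are functions of the ciphertext. Since $\iota_j$ is nondecreasing, induction gives
$$cS_j\le\iota_j.\tag{8}$$
By the definition of $r$,
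$$n\sigma_E(X^n)\le c(V_N+rN)\le2cN.\tag{9}$$

The next lemma is the only place where the number of states enters.

**Lemma 2.** $\mathbb E\,\Omega\le4N/R$.

*Proof.* Suppose that step $j+1$ is an overflow, and let $i<j$ be the last earlier time at which the level was $0$. Steps $i+1,\dots,j$ contain no waste and no overflow, so $V_j-V_i=S_j-S_i+\beta$. Since $\chi_{j+1}=0$, (7) and (8) give
$$\iota_j-\iota_i<c(V_j-V_i-\beta+1).\tag{10}$$

The intervals $(i,j]$ of different overflows are disjoint. At most $N/R$ of them are longer than $R$. By (9), at most $2N/R$ of them consume more than $Rc$ key bits. Each remaining interval yields an event $\mathcal B_{ij}$ with $j-i\le R$, namely that (10) holds and blocks $i+1,\dots,j$ consume at most $Rc$ key bits.

To bound $\Pr(\mathcal B_{ij})$, condition on the entire key stream and on the experiment through block $i$. A candidate plaintext $\xi$ for blocks $i+1,\dots,j$ then determines their ciphertext $y(\xi)$ and their flags $\chi(\xi)$. The probability of drawing an arrival string $v$ together with $\xi$ is at most $G(v|\chi(\xi))2^{-c|v|}$. Here $|v|$ is the number of ones, and $G$ is started from level $b_i$. Under (10),
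$$2^{-c|v|}\le2^{-c(\beta-1)}Q(y(\xi)|y^{im}).$$
Sum first over $v$, and then over those $\xi$ that consume at most $Rc$ key bits. By (F2),
$$\Pr(\mathcal B_{ij})\le2^{-c(\beta-1)}s(Rc+1)\le R^{-2}.$$
There are at most $NR$ such pairs $(i,j)$, so these events contribute at most $N/R$ to $\mathbb E\,\Omega$. ∎

By (8), (1), (F1) and (9),
$$c\,\mathbb ES_N\le\mathbb E\iota_N\le\mathcal L-\mathbb E\log M(Y^n)\le\mathcal L+c(\mathbb EV_N+rN).$$
The balance equation of the queue is $W=S_N-V_N+b_N+(\beta+1)\Omega$. Therefore
$$\mathbb EW\le rN+\frac{\mathcal L}c+\beta+\frac{4(\beta+1)N}R.\tag{11}$$

### 4.3 Completion of the Proof

We finish with a standard change of measure. The encrypter is causal, and our draws are independent of its key. The joint law is thus
$$G(v^N|\chi^N(y^n))\,P(x^n|v^N)\,P(y^n|x^n),$$
where the last factor is the channel of the encrypter for the fixed input $x^n$. This factor is at most $M(y^n)$. Applying Lemma 1 for each $y^n$, we obtain
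$$\mathbb E\Big[\Xi\,\frac{Q(Y^n)}{M(Y^n)}\Big]\le\theta^{-1}(1-\gamma+\gamma/\beta)^N.$$
Let $a=-\log(1-\gamma/\theta)$. Jensen's inequality and (1) give
$$\mathcal L\ge N\gamma(1-1/\beta)\log e-a\,\mathbb EW-\log(\beta/\theta)\,\mathbb E\Omega-\log(1/\theta).$$
Substituting Lemma 2 and (11),
$$\Big(1+\frac ac\Big)\mathcal L\ge\frac N\beta\left[(\beta-1)\gamma\log e-a\beta\Big(r+\frac{4(\beta+1)}R\Big)-\frac{4\beta}R\log\frac\beta\theta\right]-a\beta-\log\frac1\theta.$$
As $s\to\infty$, we have
$$\beta\gamma\log e\to\Lambda(\theta),\qquad a\beta\to\frac{\Lambda(\theta)}\theta,\qquad\frac{\beta\log\beta}R\to0,\qquad\frac N\beta\sim\frac{nA}{\log s}.$$
These limits do not depend on $E$ or $n$, and $0\le r\le1$. This proves (4).

For an $\epsilon$-universal sequence, (3) gives $\limsup_s\limsup_nr_m(E_s,n)\le\epsilon+2/m$. Letting $n$, $s$ and $m$ tend to infinity, in this order, proves (5). ∎

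## 5 Proof of Theorem 2

### 5.1 From Schedulers to Encrypters

A *scheduler of capacity $\beta$* has finitely many control states and tosses a fixed number of fair coins per step. At step $j$, it sees the level $b_{j-1}$, where $b_0=0$, and chooses whether to serve ($\chi_j=1$) or idle ($\chi_j=0$). An arrival $v_j\in\{0,1\}$ then occurs, and
$$b_j=[b_{j-1}+v_j-\chi_j]_+.$$
The level must never exceed $\beta$. The service is wasted if the expression in brackets is negative. The scheduler *achieves* $(\kappa,\epsilon)$ if it always wastes at most $\epsilon N+O(1)$ services in $N$ steps, and
$$\log\sum_{\chi^N}\max_{v^N}P(\chi^N|v^N)\le\kappa N+O(1).\tag{12}$$

**Lemma 3.** *If a scheduler of capacity $\beta$ achieves $(\kappa,\epsilon)$, then there is an $\epsilon$-universal sequence with $\limsup_s\lambda(E_s)(\log s)/A\le(\beta+2)\kappa$. The encrypters are standard if the scheduler uses no coins.*

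*Proof.* Let $m\ge2$ and $\ell=\lceil mA\rceil+1$. As in Remark 3 of [1], encode each $m$-block by a prefix code of length $1+\min\{LZ,\lceil mA\rceil\}\le\ell$. Append the codeword to a first-in-first-out buffer. The level is the number of complete $\ell$-bit packets in the buffer. Each block completes $v_j\in\{0,1\}$ packets, and $v_j$ depends on the plaintext only.

At the first symbol of block $j$, choose $\chi_j$, using key bits as coins. At the last symbol, append the codeword and, if $\chi_j=1$, emit $\ell+1$ bits under a fresh one-time pad. These bits are a $1$ followed by the oldest packet, which is removed, or $0^{\ell+1}$ if there is no complete packet. All other outputs are empty.

The states are the reachable triples of control state, buffer and unfinished block. There are at most $D_0\,2^{(\beta+2)\ell}$ of them, where $D_0$ is independent of $m$. With $s$ states, we may therefore take $m\sim(\log s)/[(\beta+2)A]$.

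The machine is IL. From the initial state, the ciphertext and the key, one recovers the transmitted packets. These packets followed by the final buffer equal the initial buffer followed by the new codewords. The unfinished block is part of the final state.

Given the plaintext and the flags, the emitted bits are uniform. So the leakage on $N$ blocks is at most the left side of (12), and $\lambda\le\kappa/m$.

An optimal $q$-state encoder for $x^n$, started in a suitable state, is a competitor on each block. By (2), the codewords therefore have total length at most $n[\rho_q(x^n)+\delta_q(m)+1/m]$. Adding the dummy packets, headers and coins gives
$$\sigma_E(x^n)\le\rho_q(x^n)+\epsilon A+\delta_q(m)+O(1/m)+O(m/n),$$
which proves $\epsilon$-universality. ∎

### 5.2 Three Rules

Let $\beta$ be odd. Our schedulers work in *phases*. A *rule* looks at the level $b$ at the start of a phase and chooses an action $a$ with probability $P(a|b)$. The action specifies the next $t(a)\ge1$ flags and incurs an integer *charge* $\omega(a,b)$, which is zero unless stated otherwise.

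- **Halving.** Let $p=(\beta+1)/2$. If $b\ge p$, serve for $p$ steps. Otherwise, idle for $p$ steps.
- **Gating,** with parameter $D\ge1$. If $b>0$, serve for $D$ steps. If $b=0$, idle for $\beta$ steps and then serve for $D$ steps, at charge $D$.
- **Soft threshold,** with parameters $1\le p\le\beta$ and a dyadic rational $\pi\in[0,1]$. Draw $J\in\{0,\dots,p\}$ with $\Pr(J\ge j)=\pi^j$. If $b+J\ge p$, serve for $p$ steps, at charge $[p-b]_+$. Otherwise, idle for $\beta-p+1+J$ steps.

No rule lets the level exceed $\beta$. Under halving and soft threshold, the waste of a phase is at most its charge. Under gating, a phase with waste ends at level $0$, so the next phase is charged $D$. Thus, in a run of gating phases with the same $D$, the waste exceeds the total charge by at most $D$.

Call a rule *$(\mu,\nu)$-good* if
$$\sum_a\max_bP(a|b)\,2^{[\mu\omega(a,b)-\nu t(a)]/\beta}\le1.\tag{13}$$

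**Lemma 4.** *Let $0<\epsilon<1$ and $K>U^*(\epsilon)$. For every large odd $\beta$, there is a finite set of rules that contains a $(\mu,K+\epsilon\mu)$-good rule for each $\mu\ge0$. For $\mu\ge2/\epsilon$, halving is such a rule. If $K>U(\epsilon)$, the same holds with deterministic rules only.*

*Proof.* Put $\nu=K+\epsilon\mu>0$. Halving is good whenever $\nu\ge2$, so it suffices to consider $\mu\in[0,2/\epsilon]$. When $\mu>\nu$, put $\theta=\nu/\mu$. Then $\epsilon<\theta<1$ and $K=\nu(1-\epsilon/\theta)$.

Suppose first that $K>U^*(\epsilon)$. At least one of the following holds:
$$\text{(i)}\ \ \mu2^{-\nu}<\nu;\qquad\qquad\text{(ii)}\ \ \nu>1\ \text{ and }\ 2^{2-\nu}\frac\mu{\mu+\nu}<1.$$
Indeed, (i) is clear if $\mu\le\nu$. Otherwise $\nu>\Lambda^+(\theta)$, which gives (i) or (ii).

Use the soft threshold, with $\pi$ equal to $2^{-\mu/\beta}$ rounded down to $\lceil2\log\beta\rceil$ binary places. The probability of serving is $\pi^{[p-b]_+}$, so the sum in (13) is at most
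$$2^{-\nu p/\beta}+(1-\pi)\sum_{j=0}^{p-1}\pi^j\,2^{-\nu(\beta-p+1+j)/\beta}.$$
In case (i), take $p=1$. The bound is then $1-(\nu-\mu2^{-\nu})(\ln2)/\beta+O(\beta^{-2})$. In case (ii), take $p=\lceil\beta/\nu\rceil$. The bound is at most
$$\frac12+2^{1-\nu}\frac{1-\pi}{1-\pi2^{-\nu/\beta}}\ \longrightarrow\ \frac12+2^{1-\nu}\frac\mu{\mu+\nu}<1.$$

Now suppose that $K>U(\epsilon)$. For gating with $D=\lceil\xi\beta\rceil$, the sum in (13) tends to
$$2^{-\nu\xi}+2^{(\mu-\nu)\xi-\nu}.$$
There are three cases.

- If $\mu\le\nu$, this limit is less than $1$ for large $\xi$.
- If $1/2\le\theta<1$, then $\nu>h(\theta)/\theta$. Choose $\xi$ so that the first term is $1-\theta$. The second is then $2^{-\nu}(1-\theta)^{-(1-\theta)/\theta}<\theta$.
- If $\theta<1/2$, then $\epsilon<1/2$ and $\nu(1-2\epsilon)\ge K>2(1-2\epsilon)$. So $\nu>2$, and halving is good.

All the inequalities obtained are strict, and all limits are locally uniform in $\mu$. By compactness of $[0,2/\epsilon]$, one threshold on $\beta$ and finitely many values of $\xi$ suffice. For fixed $\beta$, there are finitely many values of $p$ and $\pi$. ∎

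### 5.3 Meeting the Key Budget on Every Sequence

We select the rule by means of a debt counter, following the virtual-queue and quadratic-drift method of [11]. Let $\epsilon\in(0,1)$ be rational, and fix $K$, $\beta$ and the rules of Lemma 4. Let the integer $\Gamma$ bound all their durations and charges.

Group the phases into *frames* of $T$ phases. Start with debt $d_1=0$. Throughout frame $k$, use a $(\mu_k,K+\epsilon\mu_k)$-good rule, where
$$\mu_k=\frac{\beta d_k}{(\Gamma T)^2},$$
choosing halving whenever $\mu_k\ge2/\epsilon$. Let $w_k$ and $t_k$ be the total charge and duration of the frame, and set
$$\eta_k=w_k-\epsilon t_k,\qquad d_{k+1}=[d_k+\eta_k]_+.$$

Halving incurs no charge, so the debt is bounded. Since $\epsilon$ is rational, the debt takes finitely many values, and the scheduler has finitely many control states. Moreover, $\sum_{i\le k}\eta_i\le d_{k+1}=O(1)$. Frame $k$ lasts at least $T$ steps and wastes at most $w_k+\Gamma$ services. The waste in $N$ steps is therefore at most $(\epsilon+\Gamma/T)N+O(1)$.

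To bound the leakage, extend $v^N$ by zeros. Let the *transcript* $\tau$ list the actions and the totals $w_k$, up to the end of the frame containing step $N$. It comprises $k(\tau)\le N/T+1$ frames. It determines the debts, the rules and $\chi^N$, so the sum in (12) is at most $\sum_\tau\max_vP(\tau|v)$.

Let $Q_k(a)$ be the term of (13) for action $a$ under the rule of frame $k$. For every $v$,
$$P(\tau|v)\le2^{\sum_k(Kt_k-\mu_k\eta_k)/\beta}\prod Q_k(a),$$
where the product is over all phases of $\tau$. Since $|\eta_k|\le\Gamma T$, we have
$$d_{k+1}^2\le d_k^2+2d_k\eta_k+(\Gamma T)^2.$$
Telescoping gives $\sum_k\mu_k\eta_k/\beta\ge-k(\tau)/2$.

The transcripts form a prefix-free set. Each $Q_k$ has total mass at most $1$ and is determined by the earlier frames. Each $w_k$ has at most $\Gamma T+1$ possible values. Hence
$$\sum_\tau(\Gamma T+1)^{-k(\tau)}\prod Q_k(a)\le1.$$
Combining these estimates,
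$$\log\sum_\tau\max_vP(\tau|v)\le\frac K\beta(N+\Gamma T)+\Big(\frac NT+1\Big)\Big(\frac12+\log(\Gamma T+1)\Big).$$

Thus, as $T\to\infty$, we obtain schedulers that achieve $(K/\beta+o(1),\,\epsilon+o(1))$. Apply Lemma 3, let $\beta\to\infty$, and let $K$ decrease to $U^*(\epsilon)$ or $U(\epsilon)$. Both functions are nonincreasing, so an arbitrary $\epsilon\in[0,1)$ may be approached by rationals from above.

It remains to form a single $\epsilon$-universal sequence. Choose the $i$-th construction with all parameter errors below $1/i$. Begin using it only when $s$ is so large that its leakage bound, and its key bounds for all $q\le i$, hold to within $1/i$ from then on. ∎

## 6 Proof of Theorem 3

Let $E$ be a standard encrypter with at most $s$ states, and fix $m$ and $\theta\in(0,1)$. Define $N$, $c$, $\mathcal L$, $r$ and $R$ as in Section 4. We may again assume $r\le1$. Put
$$B=\log[sR(cR^2+1)]\sim\log s,$$
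and take $s$ so large that $R\ge4$ and $h(2/R)<h(\theta)$.

For a state $z$, let $t_z$ be the least $t\in\{1,\dots,R\}$ such that the input $0^{tm}$, applied from $z$, consumes at most $ct-B$ key bits. If there is no such $t$, put $t_z=R$. In either case, $0^{t_zm}$ consumes more than $ct_z-B-c$ bits.

A *round* from state $z$ consists of $t_z$ blocks. Its plaintext is all zeros with probability $\theta$, and is uniform otherwise. Generate $X^n$ by starting rounds as long as at least $R$ blocks remain, and then filling with zeros. Let $I_z$ and $K_z$ be the input–output mutual information and the expected key consumption of a round from $z$. Let $n_z$ be the expected number of such rounds.

Because $E$ is standard, the earlier plaintext determines the position, state and key pointer at the start of each round. The chain rule and (1) therefore give
$$\mathcal L\ge I(X^n;Y^n)\ge\sum_zn_zI_z.\tag{14}$$
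By the construction and the definition of $r$,
$$N-R\le\sum_zn_zt_z\le N,\qquad\sum_zn_zK_z\le cN(1-\theta+r)\le2cN.\tag{15}$$

*A round cannot save much more than $B$ key bits.* Let $X$ be a uniform word of $t_z$ blocks, applied from $z$. Let $Y$ be its ciphertext and $\ell$ its key consumption, with mean $\bar\ell_z$. The word $X$ is independent of the key stream, and is determined by that stream, $Y$, $\ell$ and the final state. Also, $H(Y|X)\le\bar\ell_z$. Using the geometric bound on the entropy of $\ell$,
$$ct_z\le H(Y)+H(\ell)+\log s\le I(X;Y)+\bar\ell_z+\log[se(1+\bar\ell_z)].$$
If $\bar\ell_z\le cR$, it follows that $\bar\ell_z\ge ct_z-B-I(X;Y)$. If $\bar\ell_z>cR$, the same inequality is trivial. By concavity of mutual information, $I_z\ge(1-\theta)I(X;Y)$. Hence
$$K_z\ge ct_z-B-c-I_z.$$
Summing with the weights $n_z$, and using (14) and (15),
$$\sum_zn_z\ge\frac{cN(\theta-r)-cR-\mathcal L}{B+c}.\tag{16}$$

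*Most rounds leak nearly $h(\theta)$ bits.* Call $z$ *regular* if $t_z<R$ and $\bar\ell_z\le cR$. By (15), the expected number of rounds from irregular states is at most $3N/[(1-\theta)R]$.

From a regular state, the zero word has at most $2^{ct_z-B}$ possible ciphertexts. By (F2), the probability that the uniform word produces one of them and has $\ell\le cR^2$ is at most $s(cR^2+1)2^{-B}=1/R$. By Markov's inequality, $\Pr(\ell>cR^2)\le1/R$. The ciphertext thus reveals which kind of word was chosen, with error probability at most $2/R$. Fano's inequality gives $I_z\ge h(\theta)-h(2/R)$.

Together with (14) and (16), this yields
$$\mathcal L\ge[h(\theta)-h(2/R)]\left[\frac{cN(\theta-r)-cR-\mathcal L}{B+c}-\frac{3N}{(1-\theta)R}\right].$$
Apply this to an $\epsilon$-universal sequence, with $m$ so large that $\epsilon+2/m<1$. Letting $n\to\infty$ and then $s\to\infty$, we obtain
$$\liminf_{s\to\infty}\frac{\lambda(E_s)\log s}A\ge h(\theta)(\theta-\epsilon-2/m).$$
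Letting $m\to\infty$ completes the proof. ∎

## Appendix – Proof of Theorem 4

Let $E^z$ denote the encrypter $E$ started in a reachable state $z$. Prepending a plaintext that reaches $z$ with positive probability shows that $\lambda(E^z)\le\lambda(E)$. Define
$$r(E,m)=\min_{z\text{ reachable}}\ \liminf_{N\to\infty}r_m(E^z,Nm).$$
Theorem 1, applied to the minimizing state, gives
$$\frac{\lambda(E)\log s}A\ge\Lambda(\theta)\Big(1-\frac{r(E,m)}\theta\Big)-\delta(s).\tag{A.1}$$
Next, let $k=\max_{x^n}n\sigma_{E^z}(x^n)$, which is $O(n)$. By (F1) and (F2), $\alpha^n\le s(k+1)2^{k+\mathcal L_n(E^z)}$. Hence
$$\liminf_{n\to\infty}\max_{x^n}\sigma_{E^z}(x^n)\ge A-\lambda(E).\tag{A.2}$$

Put $a=\rho_0/A$, and fix an integer $J\ge3/\min\{a,1-a\}$. For an encrypter $E$ and an integer $m\ge J$, take $N\ge m$ sufficiently large and let
$$P=\lfloor(a-1/m)JN\rfloor.$$
Then $2N-1\le P\le(J-3)N$. From any reachable state, build a *round* of $JN$ blocks, together with key bits for it, in three parts.

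1. Take $N$ blocks that consume at least $mA[j+N(r(E,m)-1/m)]$ key bits, where $j$ is the number of nonzero blocks among them. They exist by the definition of $r(E,m)$.
2. Append $P-j$ blocks that consume at least $A-\lambda(E)-1/m$ key bits per symbol. They exist by (A.2).
3. Fill the rest of the round with zeros.

The round has at most $P$ nonzero blocks. Its key rate is at least
$$\rho_0+\frac{A\,r(E,m)}J-\lambda(E)-\frac{4A}m.\tag{A.3}$$

Up to renaming of states, there are countably many pairs $(E,m)$. List them so that each occurs infinitely often, and build $\mathbf x$ in stages. In stage $i$, run the $i$-th encrypter on the existing prefix with any key, and append successive rounds for the $i$-th pair. Make the stage at least $i$ times as long as the existing prefix, and at least $i$ times as long as a round of stage $i+1$. Looking at the ends of the stages shows that $\sigma_E(\mathbf x)$ is at least (A.3), for every $E$ and every $m\ge J$.

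To bound $\rho(\mathbf x)$ from above, use a block code of fixed length $n_0$. A description of a window consists of three items:

- a partition into pieces of equal length, except possibly the two end pieces, specified in $O(\log n_0)$ bits;
- one flag per piece, indicating whether it is nonzero;
- the contents of the nonzero pieces, encoded jointly.

The code uses a shortest description. Inside a stage with parameter $m$, partition along the block boundaries. Averaged over complete rounds, the cost per symbol is at most
$$A(a-1/m)+1/m+O\big((\log n_0)/n_0\big)\le\rho_0+O\big((\log n_0)/n_0\big).$$
The last incomplete round and the windows that straddle stages occupy a vanishing fraction of a long prefix. Hence $\rho(\mathbf x)\le\rho_0$.

Conversely, Theorem 2 provides a $0$-universal sequence with $\lambda(E_s)\to0$. For it, (A.3) gives
$$\rho_0-4A/m\le\limsup_s\sigma_{E_s}(\mathbf x)\le\rho(\mathbf x)$$
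for every $m\ge J$. Thus $\rho(\mathbf x)=\rho_0$.

Finally, let $\{E_s\}$ be as in the theorem, and consider a subsequence along which $\lambda(E_s)\log s$ has a finite limit. Along it, $\lambda(E_s)\to0$, so (A.3) gives $\limsup r(E_s,m)\le4J/m$. By (A.1), the limit is at least $A\Lambda(\theta)[1-4J/(m\theta)]$. Letting $m\to\infty$ and then $\theta\to0$ gives $2A$. ∎
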